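# Online Inference Normal to the Active Manifold in Nonsmooth Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonsmooth stochastic approximation, the limiting covariance of the averaged iterates vanishes on the normal space of an active manifold. Consistency of the online batch-means covariance estimator therefore says nothing about confidence intervals in normal directions, such as the zero coordinates of a lasso solution. For the stochastic forward-backward method with stepsizes $\eta k^{-\alpha}$, we show that these intervals undercover in every normal direction. Typically their coverage tends to zero, and the squared $t$-statistic divided by the number of batches converges to an explicit constant that does not depend on the problem. We then show that regressing the batch means on the stepsize repairs the procedure. The resulting online estimator keeps the optimal limiting covariance and needs no knowledge of the manifold. It gives asymptotically exact intervals in all directions, and its Wald statistic converges to $\chi^2_d$, where $d$ is the ambient dimension. Up to factors $n^{o(1)}$, the intervals have length $n^{-1/2}$, $n^{-(1+\alpha)/2}$ and $n^{-1/2-\alpha}$ in tangent, curved normal and flat normal directions, respectively.

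## 1 Introduction

Inference from stochastic approximation (SA) rests on the central limit theorem of Polyak and Juditsky [13]. Davis, Drusvyatskiy and Jiang [3] extended it to nonsmooth problems such as

$$0\in A(x)+\partial f(x),\qquad A(x)=\mathbb E[A(x,\xi)]. \tag{1.1}$$

This model includes constrained optimization, regularized regression and games. The standard algorithm is the stochastic forward-backward method

$$x_{k+1}\in\operatorname{prox}_{\eta_{k+1}f}\big(x_k-\eta_{k+1}A(x_k,\xi_{k+1})\big). \tag{1.2}$$

Its averages $\bar x_n=n^{-1}\sum_{k=1}^nx_k$ satisfy $\sqrt n(\bar x_n-x^\star)\xrightarrow{D}N(0,\Sigma)$.

Jiang, Roy, Balasubramanian, Davis, Drusvyatskiy and Na [9] showed that $\Sigma$ can be estimated by the online batch-means method of [20]. Take integers $1=a_1<a_2<\cdots$. For $i\in[a_m,a_{m+1})$, put $t_i=a_m$ and $l_i=i-t_i+1$. The estimator is

$$\hat\Sigma_n=\frac{\sum_{i=1}^n\big(\sum_{k=t_i}^ix_k-l_i\bar x_n\big)\big(\sum_{k=t_i}^ix_k-l_i\bar x_n\big)^\top}{\sum_{i=1}^nl_i},$$

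and with suitable tuning it converges at rate $n^{-1/8+\varepsilon}$. Intervals for $w^\top x^\star$ are obtained by treating

$$T_n(w)=\frac{\sqrt n\,w^\top(\bar x_n-x^\star)}{(w^\top\hat\Sigma_nw)^{1/2}}$$

as standard normal. Consistency justifies this when $w^\top\Sigma w>0$. However, $\Sigma$ annihilates every direction normal to the active manifold, and there $T_n(w)$ is a ratio of two vanishing quantities. The user usually does not know which directions these are. This leads to our question.

> *What do batch-means intervals do in the normal directions, and can the iterates alone give exact inference there?*

Earlier work sets these directions aside. The Berry–Esseen bound of [2] concerns the tangent component, and Remark 3.7 of that paper explains why it does not extend to the whole vector. The random-scaling intervals of [5] for constrained problems exclude normal directions by assumption. Faster covariance estimators, such as that of [17] for smooth problems, still target $\Sigma$. Dual averaging can identify active constraints [6], but it is a different algorithm.

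In the normal directions, the distance to the manifold is bounded in [3, 9]. Law, Walton and Yang [11] prove concentration at the scale of the stepsize for sharp minima and point out the connection with reflected random walks. Pflug [12] studies limit laws of constrained methods with constant stepsize. To our knowledge, none of these works gives a limit theorem for studentized averages in normal directions.

**Main Contribution.** We determine the behavior of $T_n(w)$ for every $w$, and find that the interval is valid if and only if $w$ is not normal (Theorem 3.2). We then construct an online estimator $\hat x_n$ and a matrix $\hat\Omega_n$, using only the iterates and stepsizes, such that

$$\sqrt n(\hat x_n-x^\star)\xrightarrow{D}N(0,\Sigma),\qquad(\hat x_n-x^\star)^\top\hat\Omega_n^{-1}(\hat x_n-x^\star)\xrightarrow{D}\chi^2_d,$$

whatever the rank of $\Sigma$ (Theorem 4.1). Both results follow from an expansion of the iterates on three scales (Theorem 3.1). There are three difficulties.

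1. The normal error of $x_k$ has a systematic part $\eta_kb$. It comes both from the curvature of the manifold and from the excursions of the iterates away from it.
2. What remains is driven by a slow Gaussian process and a fast nonsmooth Markov chain. Studentization requires their joint limiting covariance to be nonsingular.
3. In flat directions we need accuracy beyond $1/n$. The stationary mean of the fast chain must therefore be differentiable in its base point, although the update map is not.

We use the shadow sequence of [3, 9], and Poisson equations as in [1] for Markovian noise and [10] for decreasing stepsizes. Removing a bias linear in the stepsize is a form of Richardson–Romberg extrapolation; see [4]. Our standard errors are of White's type [18]. Wald statistics that mix several rates of convergence are familiar in time series [16].

**Paper organization.** Section 2 fixes notation. Section 3 states the assumptions, the expansion and the undercoverage theorem. Section 4 presents the corrected procedure, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendix.

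## 2 Notations and preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The dimension $d$ is fixed, and constants $C$ may change from line to line. Let $\mathcal F_k=\sigma(x_0,\xi_1,\dots,\xi_k)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

We write $X_n\prec y_n$, or $X_n=O_\prec(y_n)$, if for every $\varepsilon>0$ we have $\|X_n\|=O(n^\varepsilon y_n)$ almost surely. A martingale difference sequence $(Y_{k+1})$ with finite moments is *moderate* if $\mathbb E_k\|Y_{k+1}\|^p\prec1$ for every $p$.

**Smooth manifold.** Let $\mathcal M$ be a $C^4$ manifold through $x^\star$, with tangent space $\mathcal T$ and normal space $\mathcal N$ at $x^\star$. Let the columns of $U$ be an orthonormal basis of $\mathcal T$. Near $x^\star$, the manifold consists of the points $x^\star+Uu+\Psi(u)$, where

$$\Psi(u)=\Psi_2(u)+\Psi_3(u)+O(\|u\|^4)\in\mathcal N$$

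and $\Psi_j$ is a homogeneous polynomial of degree $j$. The *curved* and *flat* normal spaces are

$$\mathcal N_1=\operatorname{span}\{\Psi_2(u)\}_u,\qquad\mathcal N_2=\mathcal N\cap\mathcal N_1^\perp.$$

We denote by $P_0,P_1,P_2$ the orthogonal projections onto $\mathcal T,\mathcal N_1,\mathcal N_2$. The nearest-point map $P_{\mathcal M}$ is $C^3$ near $x^\star$. Its derivative at a point of $\mathcal M$ is the projection onto the tangent space there.

**Nonsmooth analysis.** We follow [14]. The symbol $\partial f$ is the limiting subdifferential, and $\operatorname{prox}_{\eta f}(x)=\operatorname{argmin}_y\{f(y)+\|y-x\|^2/(2\eta)\}$. If $h$ is closed, proper and sublinear, then $\partial h(tz)=\partial h(z)$ for $t>0$, and $\langle\lambda,z\rangle=h(z)$ for $\lambda\in\partial h(z)$.

## 3 Assumptions and main results

Fix a solution $x^\star$ of (1.1). Our first assumption asks that $f$ be decomposable in the sense of Shapiro [15], with strict complementarity and a second-order condition.

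**Assumption 3.1 (Smooth structure).**

1. Near $x^\star$ we have $f=g+h\circ c$. Here $g$ and $c:\mathbb R^d\to\mathbb R^r$ are $C^4$, $c(x^\star)=0$, and $J=\nabla c(x^\star)$ is onto.
2. The function $h$ is closed, proper, sublinear and semialgebraic. It is Lipschitz on $\mathcal K=\operatorname{dom}h$, and $\mathcal K$ has nonempty interior.
3. For some $\lambda^\star\in\operatorname{int}\partial h(0)$, the map $F=A+\nabla g+\nabla c^\top\lambda^\star$ vanishes at $x^\star$.
4. With $\mathcal M=\{c=0\}$ and $H=U^\top\nabla F(x^\star)U$, the matrix $H+H^\top$ is positive definite.

After a linear change of variables in $\mathbb R^r$, we assume $JJ^\top=I$.

**Assumption 3.2 (Noise).** The $\xi_k$ are i.i.d. copies of $\xi$, independent of $x_0$.

1. Near $x^\star$, the map $A(\cdot,\xi)$ is $C^2$. It and its first two derivatives are bounded by a variable $\ell(\xi)\ge1$ with all moments finite.
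2. The law of $\nu=A(x^\star,\xi)-A(x^\star)$ has full support and is *diffuse*. By this we mean that for each $\varepsilon\in(0,1)$,
$$\mathbb P(\operatorname{dist}(\nu,\mathcal Z)\le t)\le Ct^{1-\varepsilon}\qquad(t>0)$$
whenever $\mathcal Z$ is the zero set of a nonzero polynomial. The constant may depend on $\mathcal Z$ only through the degree.

A bounded density is enough for diffuseness; see Proposition 5.1. As in [3], we take convergence as given, so no convexity is required.

**Assumption 3.3 (Stepsizes and batches).** We have $\eta_k=\eta k^{-\alpha}$ with $\eta>0$ and $\alpha\in(1/2,1)$. The iterates (1.2) are adapted and converge to $x^\star$ almost surely. For $m\ge2$, $a_m=\lfloor C_0m^\beta\rfloor$, where $C_0\ge1$ and $\beta>1/(1-\alpha)$.

The ranges of $\alpha$ and $\beta$ are those of [9]. With $S=\operatorname{Cov}(U^\top\nu)$, the limiting covariance is $\Sigma=UH^{-1}SH^{-\top}U^\top$.

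Two stationary laws describe the iterates. Along the manifold, let $\mathsf s\sim N(0,V)$, where $HV+VH^\top=S$. Across it, let $\pi$ be the invariant law of the chain

$$Z_{j+1}=\operatorname{prox}_h(Z_j+\lambda^\star-J\nu_{j+1}),$$

which exists and is unique by Lemma E.2. Define

$$b=\mathbb E\,\Psi_2(\mathsf s)+J^\top\!\int z\,\pi(dz)\in\mathcal N,\qquad D_k=P_0+\sqrt{\eta_k}\,P_1+\eta_kP_2. \tag{3.1}$$

Our first theorem says that after centering and rescaling, the iterates behave like those of a smooth problem with nonsingular covariance.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, there are a moderate sequence $(\zeta_{k+1})$, vectors $\psi_k\prec k^{\alpha/2}$, and a positive definite $d\times d$ matrix $\Gamma$ with $P_0\Gamma P_0=\Sigma$, such that*

$$e_k:=D_k^{-1}(x_k-x^\star-\eta_kb)=\zeta_{k+1}+\psi_k-\psi_{k+1}+O_\prec(k^{-\alpha}+k^{\alpha/2-1}). \tag{3.2}$$

*Moreover, uniformly over integer intervals $I\subset[1,n]$,*

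$$\sum_{k\in I}\big(\mathbb E_k[\zeta_{k+1}\zeta_{k+1}^\top]-\Gamma\big)\prec n^\alpha+(|I|n^\alpha)^{1/2}. \tag{3.3}$$

We can now describe the batch-means interval in every direction. Define $M$ by $a_M\le n<a_{M+1}$.

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold and let $w\ne0$.*

1. *If $w\notin\mathcal N$, then $T_n(w)\xrightarrow{D}N(0,1)$.*
2. *If $w\in\mathcal N\setminus\mathcal N_2$ and $w^\top b=0$, then $T_n(w)\xrightarrow{D}N(0,\tau^2)$, where*
$$\tau^2=1+\frac{\alpha(\beta-1)}{(1-\alpha)(2\beta-1)}>1.$$
3. *If $w\in\mathcal N$ and $w^\top b\ne0$, then $T_n(w)^2/M\to\kappa$ almost surely, where*
$$\kappa=\frac{3}{2\beta(2\beta-1)}\left(\frac{(1-\alpha)^2}{3\beta-2-2\alpha\beta}-\frac{2(1-\alpha)}{3\beta-2-\alpha\beta}+\frac1{3\beta-2}\right)^{-1}\in(0,\infty).$$
4. *If $w\in\mathcal N_2$ and $w^\top b=0$, then $|T_n(w)|\to\infty$ almost surely.*

**Remark 1.** Item 1 is the conclusion of [3, 9], included for comparison. The interval undercovers in item 2, and its coverage tends to zero in items 3 and 4. This is compatible with consistency of $\hat\Sigma_n$. The constants $\tau$ and $\kappa$ depend only on the tuning. For $\alpha=3/5$ and the choice $\beta=2/(1-\alpha)$ of [9], they are $\tau^2=5/3$ and $\kappa=91/54$.

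**Proof ideas.** Split $x_k$ into its shadow $P_{\mathcal M}(x_k)$ and a normal displacement. The shadow moves like an Ornstein–Uhlenbeck process of size $\sqrt{\eta_k}$, so curvature gives it a normal component of size $\eta_k$. The displacement, divided by $\eta_k$, follows the chain $Z_j$. The means of these two effects are the two terms of $b$.

The first effect decorrelates over $1/\eta_k$ steps and the second over $O(1)$ steps. Their long-run variances are therefore of order $\eta_k$ and $\eta_k^2$, which explains $D_k$. In item 3, the trend $\eta_kb$ dominates both the numerator and the denominator of $T_n(w)$. The factor $w^\top b$ then cancels.

## 4 Exact coverage guarantee

Theorem 3.1 suggests fitting the trend $x^\star+\eta_kb$. Let $I_m=[a_m,a_{m+1})$ and $n_m=|I_m|$. Let $X_m$ and $\theta_m$ be the averages of $x_k$ and $\eta_k$ over $I_m$. We report estimates at the ends of batches, so in this section $n=a_{M+1}-1$.

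Choose a deterministic first batch $M_0=M_0(M)$ with

$$M/M_0\to\infty,\qquad M/M_0=M^{o(1)}. \tag{4.1}$$

All sums over $m$ run from $M_0$ to $M$. Define

$$(\hat x_n,\hat b_n)=\operatorname*{argmin}_{x,y\in\mathbb R^d}\sum_mn_m\|X_m-x-\theta_my\|^2.$$

Put $n'=\sum_mn_m$, $\bar\theta=\sum_mn_m\theta_m/n'$ and $v_\theta=\sum_mn_m(\theta_m-\bar\theta)^2/n'$. Then

$$\hat x_n=\sum_mn_m\omega_mX_m,\qquad\omega_m=\frac1{n'}\Big(1-\frac{\bar\theta(\theta_m-\bar\theta)}{v_\theta}\Big).$$

We estimate the covariance of $\hat x_n$ by

$$\hat\Omega_n=\sum_mn_m^2\omega_m^2\,\hat r_m\hat r_m^\top,\qquad\hat r_m=X_m-\hat x_n-\theta_m\hat b_n.$$

**Theorem 4.1.** *Under Assumptions 3.1–3.3 and (4.1), the following hold.*

1. *(Exact coverage) For every $w\ne0$,*
$$\frac{w^\top(\hat x_n-x^\star)}{(w^\top\hat\Omega_nw)^{1/2}}\xrightarrow{D}N(0,1).$$
*For every $\Pi\in\mathbb R^{j\times d}$ of rank $j$, including $\Pi=I_d$,*
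$$(\hat x_n-x^\star)^\top\Pi^\top(\Pi\hat\Omega_n\Pi^\top)^{-1}\Pi(\hat x_n-x^\star)\xrightarrow{D}\chi^2_j.$$
2. *(Efficiency) We have $\sqrt n(\hat x_n-x^\star)\xrightarrow{D}N(0,\Sigma)$, and $n\hat\Omega_n\to\Sigma$ almost surely.*
3. *(Three scales) Almost surely, for all large $n$,*
$$C^{-1}n^{-1}D_n^2\preceq\hat\Omega_n\preceq n^{-1+o(1)}D_n^2.$$

The table compares the two procedures as $n\to\infty$.

| Direction | Batch-means coverage | Corrected coverage | Corrected length |
|---|---|---|---|
| $w\notin\mathcal N$ | nominal | nominal | $\asymp n^{-1/2}$ |
| $w\in\mathcal N\setminus\mathcal N_2$ | below nominal; zero if $w^\top b\ne0$ | nominal | $n^{-(1+\alpha)/2+o(1)}$ |
| $w\in\mathcal N_2$ | zero | nominal | $n^{-1/2-\alpha+o(1)}$ |

By item 3, the eigenvalues of $\hat\Omega_n$ form three groups, of orders $n^{-1}$, $n^{-1-\alpha}$ and $n^{-1-2\alpha}$ up to factors $n^{o(1)}$. Counting them recovers $\dim\mathcal T$, $\dim\mathcal N_1$ and $\dim\mathcal N_2$.

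**Remark 2.** The procedure is online, with $O(d^2)$ memory. Since $\omega_m$ is affine in $\theta_m$, both $\hat x_n$ and $\hat\Omega_n$ are functions of a fixed number of running sums over $m$. The choice $M_0=(j-1)!$ for $j!\le M<(j+1)!$ satisfies (4.1). It requires two copies of these sums, started at batches $(j-1)!$ and $j!$.

## 5 Examples

In each example we assume item 4 of Assumption 3.1.

**Example 1 ($\ell_1$-regularization).** Let $f=\gamma\|\cdot\|_1$ and $\mathcal I=\{i:x_i^\star=0\}$. Take $c(x)=x_{\mathcal I}$, $h=\gamma\|\cdot\|_1$ and $g(x)=\gamma\sum_{i\notin\mathcal I}|x_i|$. Assumption 3.1 holds if $|A_i(x^\star)|<\gamma$ for $i\in\mathcal I$. All normal directions are flat. Hence, almost surely, the batch-means test eventually declares every zero coordinate of $x^\star$ significant. The corrected intervals for these coordinates are asymptotically exact and have length $o(1/n)$.

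**Example 2 (Nonlinear programming).** Let $f$ be the indicator of a set defined by finitely many $C^4$ inequalities. Let $c$ list the active constraints, and let $h$ be the indicator of $\mathbb R^r_-$. Assumption 3.1 holds under linear independence of the active gradients and strict complementarity. All three scales occur for the cylinder $\{x_1^2+x_2^2\le1,\ x_3\ge0\}$ at $x^\star=(1,0,0)$. The second coordinate is tangent, the first is curved, and the third is flat.

**Example 3 (Semidefinite constraint).** Let $f$ be the indicator of the positive semidefinite cone, and let $X^\star=\operatorname{diag}(X_{11}^\star,0)$ with $X^\star_{11}$ positive definite. Take $c(X)=X_{22}-X_{21}X_{11}^{-1}X_{12}$, and let $h$ be the indicator of the smaller semidefinite cone. Assumption 3.1 holds under strict complementarity, and $\mathcal N_1=\mathcal N$.

The next two propositions are proved in Appendix D. The first verifies the noise condition.

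**Proposition 5.1.** *The noise is diffuse if $\nu$ has a bounded density and all moments. For least squares, $A(x,\xi)=a(a^\top x-y)$, all of Assumption 3.2 holds when $\xi=(a,y)$ is a nondegenerate Gaussian vector.*

The second shows that active convex constraints always produce a nonzero trend.

**Proposition 5.2.** *Let Assumptions 3.1–3.3 hold with $r\ge1$, $g=0$, and $h$ the indicator of $\mathcal K$. Suppose that $f$ is the indicator of a convex set. Then $\langle A(x^\star),b\rangle>0$. Consequently, for every fixed $t$, the Wald ellipsoid*
$$\{x:n(\bar x_n-x)(\bar x_n-x)^\top\preceq t\hat\Sigma_n\}$$
*almost surely excludes $x^\star$ for all large $n$.*

## 6 Conclusion and future work

Batch-means intervals fail in exactly the directions where the limiting covariance vanishes. Those directions have their own Gaussian limits on finer scales. One regression with robust standard errors calibrates all the scales at once.

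Our assumptions are more specific than those of [9]. We treat the forward-backward method with i.i.d. diffuse noise having all moments, and extensions to subgradient methods and Markovian data remain open. Our limits are for a fixed problem, and we claim no uniformity as strict complementarity degenerates. We also do not claim that the normal rates are optimal for procedures that know $\mathcal M$.

## References

[1] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[2] Z.-J. Cai, J.-C. Yang, Z.-S. Zhang. Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.

[3] D. Davis, D. Drusvyatskiy, L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.* 52, 2024.

[4] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48, 2020.

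[5] X. Du, W. Zhu, W. B. Wu, S. Na. Online statistical inference of constrained stochastic optimization via random scaling. arXiv:2505.18327.

[6] J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.* 49, 2021.

[7] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[8] D. H. Hyers. On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA* 27, 1941.

[9] L. Jiang, A. Roy, K. Balasubramanian, D. Davis, D. Drusvyatskiy, S. Na. Online covariance estimation in nonsmooth stochastic approximation. arXiv:2502.05305.

[10] D. Lamberton, G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli* 8, 2002.

[11] K. J. H. Law, N. Walton, S. Yang. Exponential concentration in stochastic approximation. arXiv:2208.07243.

[12] G. Ch. Pflug. Stochastic minimization with constant step-size: asymptotic laws. *SIAM J. Control Optim.* 24, 1986.

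[13] B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.

[14] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[15] A. Shapiro. On a class of nonsmooth composite functions. *Math. Oper. Res.* 28, 2003.

[16] C. A. Sims, J. H. Stock, M. W. Watson. Inference in linear time series models with some unit roots. *Econometrica* 58, 1990.

[17] Z. Wei, W. Zhu, J. Lyu, W. B. Wu. Refining covariance matrix estimation in stochastic gradient descent through bias reduction. arXiv:2604.21203.

[18] H. White. A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* 48, 1980.

[19] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159, 1993.

[20] W. Zhu, X. Chen, W. B. Wu. Online covariance matrix estimation in stochastic gradient descent. *J. Amer. Statist. Assoc.* 118, 2023.

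## A Proof of Theorem 3.1

The following conventions apply in Appendices A, E and F. Translate so that $x^\star=0$. Replace $(g,h)$ by $(g+\langle\lambda^\star,c\rangle,\ h-\langle\lambda^\star,\cdot\rangle)$. Then $\lambda^\star=0$ and $h\ge\rho\|\cdot\|$ for some $\rho>0$. Put $F(x,\xi)=A(x,\xi)+\nabla g(x)$, so that $F(0,\xi_k)=\nu_k$. By Borel–Cantelli, $\ell_k:=\ell(\xi_k)\prec1$.

On a small closed ball $\mathcal B$ around $0$, define

$$J(x)=\nabla c(x),\qquad Q(x)=J(x)J(x)^\top,\qquad W(x)=J(x)^\top Q(x)^{-1},$$

$$R_x=(I+Q(x)\partial h)^{-1},\qquad\Phi_x(z,\xi)=R_x\big(z-J(x)F(x,\xi)\big).$$

The map $R_x$ is the proximal map of $h$ in the norm $\|v\|_x=(v^\top Q(x)^{-1}v)^{1/2}$, so it is nonexpansive in that norm. Let $K_x$ be the kernel of the chain $Z_{j+1}=\Phi_x(Z_j,\xi_{j+1})$ on $\mathcal K$. Let $\pi_x$ be its invariant law and $\mu(x)$ the mean of $\pi_x$. Thus $\pi_0=\pi$.

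Redefine $x_k$ as $0$ whenever it lies outside $\mathcal B$. This preserves adaptedness and almost surely changes only finitely many terms. Set

$$u_k=U^\top P_{\mathcal M}(x_k),\qquad s_k=u_k/\sqrt{\eta_k},\qquad z_k=c(x_k)/\eta_k.$$

The letter $Y$ denotes a moderate sequence that may change from line to line. We use the bounds of Lemma E.1 throughout.

**Step 1: the slow Poisson equation.** Let $\mathcal Lp=-\nabla p\cdot Hs+\frac12\operatorname{tr}(S\nabla^2p)$. On homogeneous polynomials of degree $j\ge1$, the eigenvalues of $p\mapsto\nabla p\cdot Hs$ are sums of $j$ eigenvalues of $H$. They have positive real part, so this map is invertible. Also $\mathbb E\mathcal Lp(\mathsf s)=0$, by Gaussian integration by parts.

Descending in degree, we see that each polynomial $q$ with $\mathbb Eq(\mathsf s)=0$ equals $-\mathcal Lp$ for a polynomial $p$, unique up to a constant. Taylor's formula and (E.2) give

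$$p(s_{k+1})-p(s_k)=-\eta_kq(s_k)-\sqrt{\eta_k}\,\nabla p(s_k)U^\top\nu_{k+1}+\eta_kY_{k+1}+O_\prec(\eta_k^{3/2}+k^{-1}).$$

Here $Y$ includes the centered quadratic term in $\nu_{k+1}$. Dividing by $\sqrt{\eta_k}$ yields

$$\sqrt{\eta_k}\,q(s_k)=-\nabla p(s_k)U^\top\nu_{k+1}+\sqrt{\eta_k}\,Y_{k+1}+\frac{p(s_k)}{\sqrt{\eta_k}}-\frac{p(s_{k+1})}{\sqrt{\eta_{k+1}}}+O_\prec(k^{-\alpha}+k^{\alpha/2-1}). \tag{A.1}$$

**Step 2: the fast Poisson equation.** Let $\mathcal H$ be the class of functions on $\mathcal B\times\mathcal K$ such that, for each $\vartheta\in(0,1)$ and some $C$,

$$\|\varphi(x,z)-\varphi(x',z')\|\le C(1+\|z\|+\|z'\|)^C(\|x-x'\|+\|z-z'\|)^\vartheta.$$

If the arguments are $O_\prec(1)$ and differ by $O_\prec(k^{-a})$, then the values differ by $O_\prec(k^{-a})$.

For $\varphi=\varphi(z)\in\mathcal H$, Lemma E.2 gives $G_\varphi\in\mathcal H$ with $G_\varphi-K_xG_\varphi=\varphi-\pi_x\varphi$. Put

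$$\Delta_\varphi(x,z,\xi)=G_\varphi(x,\Phi_x(z,\xi))-K_xG_\varphi(x,z),$$

which has mean zero in $\xi$. By (E.1) and $x_{k+1}-x_k\prec\eta_k$,

$$\varphi(z_k)-\pi_{x_k}\varphi=\Delta_\varphi(x_k,z_k,\xi_{k+1})+G_\varphi(x_k,z_k)-G_\varphi(x_{k+1},z_{k+1})+O_\prec(\eta_k). \tag{A.2}$$

We drop the subscript when $\varphi(z)=z$.

**Step 3: the expansion.** For $y=P_{\mathcal M}(x)$, the vector $x-y$ lies in the range of $J(y)^\top$, and $c(x)=J(y)(x-y)+O(\|x-y\|^2)$. Hence $x-y=W(x)c(x)+O(\|c(x)\|^2)$.

By Lemma E.3, there is a matrix $\Lambda$ with

$$W(x_k)\mu(x_k)=J^\top\mu(0)+\sqrt{\eta_k}\,\Lambda s_k+O_\prec(\eta_k).$$

Write $\chi_k=W(x_k)(z_k-\mu(x_k))$. Expanding $\Psi$, we obtain

$$x_k-\eta_kb=\sqrt{\eta_k}\,Us_k+\eta_k\big(\Psi_2(s_k)-\mathbb E\Psi_2(\mathsf s)+\chi_k\big)+\eta_k^{3/2}\big(\Psi_3(s_k)+\Lambda s_k\big)+O_\prec(\eta_k^2).$$

Since $\Psi_2$ takes values in $\mathcal N_1$, applying $D_k^{-1}$ gives

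$$e_k=\sqrt{\eta_k}\,q(s_k)+(P_2+\sqrt{\eta_k}\,P_1)\chi_k+O_\prec(\eta_k),$$

where

$$q(s)=Us+\Psi_2(s)-\mathbb E\Psi_2(\mathsf s)+P_2(\Psi_3(s)+\Lambda s).$$

This polynomial is centered, so we may take $p$ with $\mathcal Lp=-q$ componentwise.

Apply (A.1) to $q$. Multiply (A.2), for $\varphi(z)=z$, by the $\mathcal F_k$-measurable matrix $(P_2+\sqrt{\eta_k}P_1)W(x_k)$, whose increments are $O_\prec(\eta_k)$. Adding the two identities proves (3.2), with

$$\psi_k=p(s_k)/\sqrt{\eta_k}+(P_2+\sqrt{\eta_k}\,P_1)W(x_k)G(x_k,z_k),$$

$$\zeta_{k+1}=\zeta(s_k,z_k,\xi_{k+1})+\sqrt{\eta_k}\,Y_{k+1},\qquad\zeta(s,z,\xi)=-\nabla p(s)U^\top\nu+P_2J^\top\Delta(0,z,\xi).$$

Define $\Gamma=\mathbb E[\zeta\zeta^\top]$, with the arguments $\mathsf s$, $z\sim\pi$ and $\xi$ independent. Since $P_0q=Us$, we have $P_0\nabla p=UH^{-1}$. Thus $P_0\Gamma P_0=\Sigma$.

**Step 4: proof of (3.3).** By dyadic decomposition, it suffices to treat $I\subset[n/2,n]$. Up to $O_\prec(\sqrt{\eta_k})$, each entry of $\mathbb E_k[\zeta_{k+1}\zeta_{k+1}^\top]$ is a finite sum of terms $a(s_k)\varphi(z_k)$. Here $a$ is a polynomial and $\varphi\in\mathcal H$. Write

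$$a(s_k)\varphi(z_k)-\mathbb Ea(\mathsf s)\,\pi\varphi=a(s_k)(\varphi(z_k)-\pi_{x_k}\varphi)+a(s_k)(\pi_{x_k}\varphi-\pi\varphi)+(a(s_k)-\mathbb Ea(\mathsf s))\,\pi\varphi.$$

For the first term, use (A.2), Lemma F.1 and summation by parts, noting that $a(s_{k+1})-a(s_k)\prec\sqrt{\eta_k}$. Its sum over $I$ is $O_\prec(|I|^{1/2}+|I|\sqrt{\eta_n})$. The second term is $O_\prec(\sqrt{\eta_k})$, by Lemma E.2. For the third, divide (A.1) by $\sqrt{\eta_k}$ and use Lemma F.1. Its sum is

$$O_\prec\Big(\sqrt{|I|/\eta_n}+\eta_n^{-1}+|I|\sqrt{\eta_n}+|I|/(n\eta_n)\Big).$$

Since $|I|\le n$ and $n\eta_n^2\le C$, these bounds give (3.3).

**Step 5: $\Gamma$ is positive definite.** Suppose $w^\top\Gamma w=0$, and put $G_w(z)=w^\top P_2J^\top G(0,z)$. Since $\pi\{0\}>0$, we have $w^\top\zeta(\mathsf s,0,\xi)=0$ almost surely. Both $\mathsf s$ and $\nu$ have full support. By continuity,

$$w^\top\nabla p(s)U^\top v=G_w(\operatorname{prox}_h(-Jv))-K_0G_w(0)\qquad\text{for all }s\text{ and }v.$$

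The vectors $U^\top v$ and $Jv$ can be varied independently. Taking $U^\top v=0$ shows that the right side vanishes identically, and hence so does the left.

It follows that $G_w$ is constant on the range of $\operatorname{prox}_h$. This range contains $\operatorname{int}\mathcal K$, and the chain never leaves it. The Poisson equation then gives $w^\top P_2J^\top(z-\mu(0))=0$ on an open set. Therefore $P_2w=0$.

The vanishing of the left side gives $w^\top\nabla p\equiv0$, and so $w^\top q\equiv0$. The linear part of this identity gives $P_0w=0$. The quadratic part gives $w^\top\Psi_2\equiv0$, that is, $P_1w=0$. Hence $w=0$. ∎

## B Proof of Theorem 3.2

Let $L_n=n^{1-1/\beta}\asymp n/M$ and $|I|_+=\max(|I|,L_n)$. Recall that $1-1/\beta>\alpha$, and that both exponents in the remainder of (3.2) are below $-1/2$. Theorem 3.1 and Lemma F.1 therefore give $\delta>0$ such that, uniformly over intervals $I\subset[1,n]$,

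$$\sum_I\zeta_{k+1}\prec|I|^{1/2},\qquad\sum_I(e_k-\zeta_{k+1})\prec n^{-\delta}|I|_+^{1/2},\qquad\sum_I(\mathbb E_k[\zeta_{k+1}\zeta_{k+1}^\top]-\Gamma)\prec n^{-\delta}|I|_+. \tag{B.1}$$

By summation by parts, we may insert matrix weights $B_k$ at the cost of the factor

$$\|B\|_{BV}=\max_k\|B_k\|+\sum_k\|B_{k+1}-B_k\|.$$

In the third sum, weights on both sides cost $C\|B\|_{BV}^2$.

We use the martingale central limit theorem [7, Corollary 3.1] in the following form. Suppose the summed conditional covariances of a martingale difference array converge in probability to a constant matrix, and its summed conditional fourth moments converge in probability to zero. Then the row sums converge to the centered Gaussian law with that covariance.

Put

$$v_k=w^\top D_ke_k,\qquad\tilde v_k=w^\top D_k\zeta_{k+1},\qquad\sigma_k^2=w^\top D_k\Gamma D_kw.$$

Then $w^\top(x_k-x^\star)=\eta_kw^\top b+v_k$. Since $\Gamma$ is positive definite, $\sigma_k^2\sim Ck^{-a}$ with $C>0$. Here $a=0$, $\alpha$ or $2\alpha$ according as $w\notin\mathcal N$, $w\in\mathcal N\setminus\mathcal N_2$ or $w\in\mathcal N_2$. For $I\subset[n/2,n]$, (B.1) gives

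$$\sum_I\tilde v_k\prec\sigma_n|I|^{1/2},\qquad\sum_I(v_k-\tilde v_k)\prec n^{-\delta}\sigma_n|I|_+^{1/2},\qquad\sum_I(\mathbb E_k\tilde v_k^2-\sigma_k^2)\prec n^{-\delta}\sigma_n^2|I|_+. \tag{B.2}$$

Longer ranges are handled by dyadic decomposition.

Let $\varrho_i=\sum_{k=t_i}^iw^\top(x_k-\bar x_n)$, so that $w^\top\hat\Sigma_nw=\sum_i\varrho_i^2/\sum_il_i$. Since $n_m\sim(\beta n/M)(m/M)^{\beta-1}$, summing batch by batch gives

$$\sum_{i\le n}l_i\Big(\frac in\Big)^{-t}\sim\frac{\beta^2n^2}{2M(2\beta-1-t\beta)},\qquad\sum_{i\le n}l_i^2\Big(\frac in\Big)^{-t}\sim\frac{\beta^3n^3}{3M^2(3\beta-2-t\beta)}. \tag{B.3}$$

The first formula holds for $0\le t\le\alpha$ and the second for $0\le t\le2\alpha$.

**Items 1 and 2.** Here $a\in\{0,\alpha\}$, so $\sigma_n^2L_n$ grows polynomially. In item 2 the trend is absent. In item 1 it is negligible, because $n\eta_n=o(\sqrt n)$ and $L_n\eta_n=o(\sqrt{L_n})$. By (B.2) and the martingale central limit theorem,

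$$\sqrt n\,w^\top(\bar x_n-x^\star)/\sigma_n\xrightarrow{D}N(0,1/(1-a)).$$

The same bounds give $w^\top(\bar x_n-x^\star)\prec\sigma_n/\sqrt n$. Hence, uniformly in $i\le n$,

$$\varrho_i=\sum_{k=t_i}^i\tilde v_k+o(\sigma_n\sqrt{L_n}).$$

Write $\sum_i(\sum_{k=t_i}^i\tilde v_k)^2=\sum_{j,k}q_{jk}\tilde v_j\tilde v_k$, where $q_{jk}$ counts the $i\le n$ with $j,k\in[t_i,i]$. This count is at most $n_m$ when $j,k\in I_m$, and is zero across batches. By Lemma F.1, the quadratic form differs from $\sum_kq_{kk}\mathbb E_k\tilde v_k^2$ by $O_\prec(\sqrt M\,L_n^2\sigma_n^2)=o(nL_n\sigma_n^2)$.

Within each batch, $q_{kk}$ is monotone. Applying (B.2) batch by batch gives $\sum_kq_{kk}\mathbb E_k\tilde v_k^2\sim\sum_il_i\sigma_i^2$. By (B.3), almost surely,

$$w^\top\hat\Sigma_nw\sim\sigma_n^2\,\frac{2\beta-1}{2\beta-1-a\beta}.$$

The limiting variance of $T_n(w)$ is thus $(2\beta-1-a\beta)/((1-a)(2\beta-1))$. This equals $1$ for $a=0$ and $\tau^2$ for $a=\alpha$.

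**Item 3.** Now $\sigma_k^2\le C\eta_k$. By (B.2),

$$\sum_{k\le n}v_k\prec\sqrt{n\eta_n},\qquad\max_{i\le n}\Big|\sum_{k=t_i}^iv_k\Big|\prec\sqrt{L_n\eta_n}.$$

Both $n\eta_n$ and $L_n\eta_n$ grow polynomially. Hence, almost surely and uniformly in $i\le n$,

$$w^\top(\bar x_n-x^\star)\sim\frac{\eta_nw^\top b}{1-\alpha},\qquad\varrho_i=\frac{\eta_nw^\top b}{1-\alpha}\,l_i\big((1-\alpha)(i/n)^{-\alpha}-1\big)+o(L_n\eta_n).$$

Expanding the square and using (B.3) gives $T_n(w)^2/M\to\kappa$. The bracket in the definition of $\kappa$ equals $\int_0^1t^{3\beta-3}((1-\alpha)t^{-\alpha\beta}-1)^2\,dt$, so it is positive and finite.

**Item 4.** Now $\sigma_k\asymp\eta_k$. By (B.2) and $\alpha>1/2$, the sums $\Xi_n=\sum_{k\le n}v_k$ converge almost surely to a limit $\Xi$. Moreover, $\varrho_i\prec\eta_i\sqrt{L_i}+L_n/n$, so

$$n\,w^\top\hat\Sigma_nw\prec n^{1-2\alpha}+n^{-1/\beta}.$$

Since $T_n(w)^2=\Xi_n^2/(n\,w^\top\hat\Sigma_nw)$, it remains to show that $E=\{\Xi=0\}$ is a null event.

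Suppose $\mathbb P(E)>0$. Choose $E_n\in\mathcal F_n$ with $\mathbb P(E\triangle E_n)\to0$. Let $\iota_n\in\{-1,1\}$ be the sign of $\Xi_n$, which is $\mathcal F_n$-measurable. Put $\gamma_n^2=\sum_{k>n}\sigma_k^2\asymp n^{1-2\alpha}$. By (B.2), almost surely,

$$\Xi-\Xi_n=\sum_{k>n}\tilde v_k+o(\gamma_n),\qquad\sum_{k>n}\mathbb E_k\tilde v_k^2\sim\gamma_n^2.$$

Also $\sum_{k>n}\mathbb E_k\tilde v_k^4\prec\gamma_n^4/n$.

Under $\mathbb P(\cdot\mid E_n)$, the variables $\iota_n\tilde v_k/\gamma_n$, $k>n$, are still martingale differences. The central limit theorem gives $\mathbb P(\iota_n(\Xi-\Xi_n)>0\mid E_n)\to1/2$. But $\iota_n(\Xi-\Xi_n)=-|\Xi_n|\le0$ on $E$, and $\mathbb P(E\mid E_n)\to1$. This is a contradiction. ∎

## C Proof of Theorem 4.1

Sums over $k$ run over the window $[a_{M_0},n]$, and $\omega_{(k)}=\omega_m$ for $k\in I_m$.

**The weights.** By (4.1), $n'\sim n$, and $\eta_n\le\eta_k\le n^{o(1)}\eta_n$ on the window. We have $\bar\theta=O(\eta_n)$. We also have $v_\theta/\eta_n^2\to\infty$, because $a_{M_0}/n\to0$ and $\int_0^1t^{-2\alpha}dt=\infty$. Therefore

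$$\sum_k\omega_{(k)}=1,\qquad\sum_k\omega_{(k)}\eta_k=0,\qquad n\sum_k\omega_{(k)}^2=\frac n{n'}\Big(1+\frac{\bar\theta^2}{v_\theta}\Big)\to1. \tag{C.1}$$

With $\omega'_m=\eta_n(\theta_m-\bar\theta)/(n'v_\theta)$, the regression errors are

$$\hat x_n-x^\star=\sum_k\omega_{(k)}D_ke_k,\qquad\eta_n(\hat b_n-b)=\sum_k\omega'_{(k)}D_ke_k.$$

Both weight sequences are monotone and bounded in absolute value by $n^{-1+o(1)}$.

Define the deterministic matrix $\Omega_n=\sum_k\omega_{(k)}^2D_k\Gamma D_k$. Since $\Gamma$ is positive definite and $D_k\to P_0$, (C.1) gives

$$C^{-1}n^{-1}D_n^2\preceq\Omega_n\preceq n^{-1+o(1)}D_n^2,\qquad n\Omega_n\to\Sigma. \tag{C.2}$$

In particular, $\|\Omega_n^{-1/2}D_n\|\le C\sqrt n$. The sequence $D_n^{-1}D_k$ has $BV$ norm $n^{o(1)}$ on the window. Hence $B_k=\omega_{(k)}\Omega_n^{-1/2}D_k$ satisfies

$$\|B\|_{BV}\le n^{-1/2+o(1)},\qquad\sum_kB_k\Gamma B_k^\top=I.$$

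The same $BV$ bound holds with $\omega'$ in place of $\omega$.

**The estimator.** By (B.1), almost surely,

$$\Omega_n^{-1/2}(\hat x_n-x^\star)=\sum_kB_k\zeta_{k+1}+o(1),\qquad\sum_kB_k\mathbb E_k[\zeta_{k+1}\zeta_{k+1}^\top]B_k^\top\to I. \tag{C.3}$$

Also $\sum_k\mathbb E_k\|B_k\zeta_{k+1}\|^4\prec1/n$. The martingale central limit theorem gives

$$\Omega_n^{-1/2}(\hat x_n-x^\star)\xrightarrow{D}N(0,I). \tag{C.4}$$

By (B.1) again, $\Omega_n^{-1/2}(\hat x_n-x^\star)$ and $\eta_n\Omega_n^{-1/2}(\hat b_n-b)$ are both $O_\prec(1)$.

**The covariance.** The normalized residuals are

$$n_m\omega_m\Omega_n^{-1/2}\hat r_m=\sum_{k\in I_m}B_ke_k-n_m\omega_m\Omega_n^{-1/2}\big(\hat x_n-x^\star+\theta_m(\hat b_n-b)\big).$$

Put $y_m=\sum_{k\in I_m}B_k\zeta_{k+1}$. Since $n_m\le Cn/M$, (B.1) gives, uniformly in $m$,

$$y_m\prec M^{-1/2},\qquad n_m\omega_m\Omega_n^{-1/2}\hat r_m=y_m+O_\prec(n^{-\delta}M^{-1/2}+M^{-1}).$$

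Thus $\Omega_n^{-1/2}\hat\Omega_n\Omega_n^{-1/2}=\sum_my_my_m^\top+o(1)$ almost surely.

The quadratic form $\sum_my_my_m^\top$ has $O(n^2/M)$ nonzero coefficients, each of size at most $n^{-1+o(1)}$. By Lemma F.1, it differs from the second sum in (C.3) by $O_\prec(M^{-1/2})$. Therefore

$$\Omega_n^{-1/2}\hat\Omega_n\Omega_n^{-1/2}\to I\quad\text{almost surely}. \tag{C.5}$$

Items 2 and 3 follow from (C.2), (C.4) and (C.5).

For item 1, let $O_n=(\Pi\Omega_n\Pi^\top)^{-1/2}\Pi\Omega_n^{1/2}$. These deterministic matrices have orthonormal rows. Passing to subsequences along which they converge, (C.4) gives

$$(\Pi\Omega_n\Pi^\top)^{-1/2}\Pi(\hat x_n-x^\star)\xrightarrow{D}N(0,I_j).$$

By (C.5), $(\Pi\Omega_n\Pi^\top)^{-1/2}\Pi\hat\Omega_n\Pi^\top(\Pi\Omega_n\Pi^\top)^{-1/2}\to I_j$. Slutsky's theorem gives both claims, the first by taking $\Pi=w^\top$. ∎

## D Proofs for Section 5

**Proof of Proposition 5.1.** Let $t\le1\le R$. By Wongkew's theorem [19], the $t$-neighborhood of $\mathcal Z$ has volume at most $CtR^{d-1}$ inside a ball of radius $R$. The constant depends only on $d$ and the degree. For a bounded density, the probability in question is therefore at most $CtR^{d-1}+\mathbb P(\|\nu\|>R)$. Take $R=t^{-\varepsilon/d}$.

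For least squares, put $e=a^\top x^\star-y$. Then $a$ is an affine function of $e$ plus an independent nondegenerate Gaussian vector $a'$. Thus $\nu$ is $ea'$ plus a function of $e$, and it has full support. Translations and dilations preserve degree, so

$$\mathbb P(\operatorname{dist}(\nu,\mathcal Z)\le t\mid e)\le C(t/|e|)^{1-\varepsilon}.$$

Diffuseness follows from $\mathbb E|e|^{\varepsilon-1}<\infty$. The envelope $\ell=C(1+\|\xi\|^2)$ has all moments. ∎

**Proof of Proposition 5.2.** Let $w=A(x^\star)=-J^\top\lambda^\star\in\mathcal N$. By convexity, $\langle w,x-x^\star\rangle\ge0$ on the feasible set, which contains $\mathcal M$ near $x^\star$. Hence $\langle w,\Psi_2(\cdot)\rangle\ge0$.

Since $\lambda^\star$ is interior to the polar of $\mathcal K$, there is $\rho>0$ with $\langle w,J^\top z\rangle=-\langle\lambda^\star,z\rangle\ge\rho\|z\|$ on $\mathcal K$. The noise has full support, so $\pi$ is not concentrated at $0$. Thus $\langle w,b\rangle>0$.

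If the ellipsoid contains $x^\star$, then $T_n(w)^2\le t$. By item 3 of Theorem 3.2, this eventually fails. ∎

## E Technical lemmas

**Lemma E.1.** *We have $z_k\prec1$, $s_k\prec1$, $x_k\prec\sqrt{\eta_k}$ and $x_{k+1}-x_k\prec\eta_k$. Moreover, for a moderate sequence $Y$,*

$$z_{k+1}=\Phi_{x_k}(z_k,\xi_{k+1})+O_\prec(\eta_k), \tag{E.1}$$

$$s_{k+1}-s_k=-\eta_kHs_k-\sqrt{\eta_k}\,U^\top\nu_{k+1}+\eta_kY_{k+1}+O_\prec(\eta_k^{3/2}+k^{-1}). \tag{E.2}$$

*Proof.* All estimates hold almost surely for large $k$. The function $f$ is Lipschitz on $\mathcal B\cap\operatorname{dom}f$. Comparing the proximal objective at $x_{k+1}$ and at $x_k$ gives $\|x_{k+1}-x_k\|\le C\eta_k\ell_{k+1}$.

Since $\nabla c$ is onto, the chain rule [14, Exercise 10.7] gives $\partial f=\nabla g+\nabla c^\top\partial h(c)$ near $0$. The optimality condition thus provides $\lambda_{k+1}\in\partial h(c(x_{k+1}))$, with $\|\lambda_{k+1}\|\le C\ell_{k+1}$, such that

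$$x_{k+1}-x_k=-\eta_k\big(F(x_k,\xi_{k+1})+J(x_k)^\top\lambda_{k+1}\big)+O(\eta_k^2\ell_{k+1}^2). \tag{E.3}$$

Here we used $\eta_k-\eta_{k+1}=O(\eta_k^2)$. With $c_k=c(x_k)$, it follows that

$$c_{k+1}-c_k=-\eta_k\big(J(x_k)F(x_k,\xi_{k+1})+Q(x_k)\lambda_{k+1}\big)+O(\eta_k^2\ell_{k+1}^2). \tag{E.4}$$

*Normal component.* Fix $\varepsilon>0$. Let $\hat c_k=c_k/\|c_k\|$, with $\hat c_k=0$ if $c_k=0$. Suppose $\|c_{k+1}\|\ge(k+1)^\varepsilon\eta_{k+1}$. Then $\|\hat c_{k+1}-\hat c_k\|\le Ck^{-\varepsilon}\ell_{k+1}$ and $\langle\hat c_{k+1},\lambda_{k+1}\rangle=h(\hat c_{k+1})\ge\rho$. Since $x_k\to0$, (E.4) gives

$$\|c_{k+1}\|-\|c_k\|\le\langle\hat c_{k+1},c_{k+1}-c_k\rangle\le\eta_k\big(-\rho-\langle\hat c_k,J\nu_{k+1}\rangle+o(1)\ell_{k+1}^2\big)\le\eta_k(-\rho/2+Y_{k+1}).$$

Here $Y_{k+1}=-\langle\hat c_k,J\nu_{k+1}\rangle+\frac\rho2(\ell_{k+1}^2/\mathbb E\ell^2-1)$ is moderate.

Let $j$ be the last index in $[n/2,n]$ with $\|c_j\|<j^\varepsilon\eta_j$. If there is none, take $j=\lceil n/2\rceil$. By Lemma F.1,

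$$\|c_n\|\le\|c_j\|+\eta_n\big(-\rho(n-j)/2+Cn^\varepsilon\sqrt{n-j}\big).$$

If there were no such index, the right side would be negative for large $n$. So the index exists, and maximizing over $n-j$ gives $\|c_n\|\le Cn^{2\varepsilon}\eta_n$. Thus $z_k\prec1$.

Divide (E.4) by $\eta_k$ and use $\lambda_{k+1}\in\partial h(c_{k+1}/\eta_k)$. This gives $c_{k+1}/\eta_k=\Phi_{x_k}(z_k,\xi_{k+1})+O_\prec(\eta_k)$, and (E.1) follows.

*Tangent component.* Let $\varpi=U^\top P_{\mathcal M}$. The matrix $\nabla\varpi(x)J(x)^\top$ vanishes on $\mathcal M$, so it is $O(\|c(x)\|)$. Also $x_k=Uu_k+O(\|u_k\|^2+\|c_k\|)$. Taylor's formula and (E.3) give

$$u_{k+1}=(I-\eta_kH)u_k-\eta_k\tilde\nu_{k+1}+O(\eta_k\|u_k\|^2)+O_\prec(\eta_k^2), \tag{E.5}$$

where

$$\tilde\nu_{k+1}=\nabla\varpi(x_k)\big(F(x_k,\xi_{k+1})-F(x_k)\big)=U^\top\nu_{k+1}+O(\|x_k\|\ell_{k+1})$$

is moderate.

For some $\gamma>0$ and large $k$, we have $\|I-\eta_kH\|\le1-2\gamma\eta_k$. We use Chung's elementary lemma: a nonnegative sequence with $y_{k+1}\le(1-\gamma\eta_k)y_k+C\eta_kk^{-a}$ for large $k$ is $O(k^{-a})$.

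Let $\tilde u_k$ solve (E.5) without its two error terms, starting from $0$. By Chung's lemma, the squared norms of its coefficients sum to $O(\eta_k)$. Lemma F.1 then gives $\tilde u_k\prec\sqrt{\eta_k}$. Since $u_k\to0$,

$$\|u_{k+1}-\tilde u_{k+1}\|\le(1-\gamma\eta_k)\|u_k-\tilde u_k\|+O_\prec(\eta_k^{3/2}).$$

Chung's lemma gives $u_k\prec\sqrt{\eta_k}$, and so $x_k\prec\sqrt{\eta_k}$. Dividing (E.5) by $\sqrt{\eta_{k+1}}$ proves (E.2). ∎

**Lemma E.2.** *If $\mathcal B$ is small, each $K_x$ has a unique invariant law $\pi_x$. It has all moments, and $\pi_x\{0\}>0$. For $\varphi$ of polynomial growth and every $p$, uniformly in $x\in\mathcal B$,*

$$\|K_x^j\varphi(z)-\pi_x\varphi\|\le C_p(1+\|z\|)^{C_p}(1+j)^{-p}. \tag{E.6}$$

*If $\varphi=\varphi(z)\in\mathcal H$, then $x\mapsto\pi_x\varphi$ and $G_\varphi(x,z)=\sum_{j\ge0}(K_x^j\varphi(z)-\pi_x\varphi)$ belong to $\mathcal H$.*

*Proof.* We first record three bounds, valid for $z,z'\in\mathcal K$ and some $\rho'>0$:

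$$\|R_xv\|_x\le(\|v\|_x-\rho')_+,\qquad\|\Phi_x(z,\xi)-z\|\le C\ell(\xi), \tag{E.7}$$

$$\|\Phi_x(z,\xi)-\Phi_{x'}(z',\xi)\|_x\le\|z-z'\|_x+C\ell(\xi)\|x-x'\|. \tag{E.8}$$

For the first, write $v=y+Q(x)\lambda$ with $y=R_xv$ and $\lambda\in\partial h(y)$. Then $\langle v,y\rangle_x=\|y\|_x^2+h(y)\ge\|y\|_x^2+\rho'\|y\|_x$. The second holds because $h$ is Lipschitz on $\mathcal K$, so that $\|R_xz-z\|\le C$. For the third, use $R_{x'}v=R_x(v+(Q(x)-Q(x'))\lambda')$, where $\lambda'$ is the multiplier of $R_{x'}v$. For $v=z'-J(x')F(x',\xi)$, the second bound gives $\|\lambda'\|\le C\ell(\xi)$.

*Coupling.* Put $\varsigma=J(x)F(x,\xi)$. Shrink $\mathcal B$ so that $\|\mathbb E\varsigma\|_x\le\rho'/2$ and $\inf_x\mathbb P(\|\varsigma\|_x\le\rho'/2)>0$. By (E.7),

$$\mathbb E\|\Phi_x(z,\xi)\|_x^2\le\mathbb E(\|z-\varsigma\|_x-\rho')^2\le\|z\|_x^2-\rho'\|z\|_x+C.$$

Run two copies $Z,Z'$ from $z,z'$ with the same noise, and let $y_j=(\|Z_j\|_x^2+\|Z_j'\|_x^2)^{1/2}$. Then $|y_{j+1}-y_j|\le C\ell_{j+1}$. By Jensen's inequality, for some $r_0$,

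$$\mathbb E_j[y_{j+1}-y_j]\le-\rho'/4+C\,\mathbf 1\{y_j\le r_0\}.$$

Sum this inequality, use $y_j\ge0$, and apply Burkholder's inequality to the martingale part. For $j\ge Cy_0$, we find that $y$ visits $[0,r_0]$ at least $j/C$ times before time $j$, except with probability $C_pj^{-p}$.

After any visit, a run of $\lceil2r_0/\rho'\rceil$ steps with $\|\varsigma\|_x\le\rho'/2$ sends both copies to $0$, by (E.7). Such a run has conditional probability bounded below. Using visits separated by this many steps, the meeting time $j^\ast$ satisfies

$$\mathbb P(j^\ast>j)\le C_p(1+\|z\|+\|z'\|)^p(1+j)^{-p}.$$

Since $\|Z_j\|\le\|z\|+C\sum_{i\le j}\ell_i$, Cauchy–Schwarz now gives

$$\|K_x^j\varphi(z)-K_x^j\varphi(z')\|\le C_p(1+\|z\|+\|z'\|)^{C_p}(1+j)^{-p}.$$

The constants depend on $\varphi$ only through its growth bound. Averaging over $z'\sim K_x(z,\cdot)$ shows that $K_x^j(z,\cdot)$ is Cauchy in every polynomially weighted total variation norm. Its limit does not depend on $z$. It is therefore the unique invariant law, and (E.6) holds. Every bounded set reaches $0$ in a fixed number of steps with positive probability, so $\pi_x\{0\}>0$.

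*Regularity.* Let $t=\|x-x'\|+\|z-z'\|$. By (E.6), we may assume $0<t\le1$. By (E.8), the chains with data $(x,z)$ and $(x',z')$ are within $Ct(1+\sum_{i\le j}\ell_i)$ of each other at time $j$. Hence

$$\|K_x^j\varphi(z)-K_{x'}^j\varphi(z')\|\le C(1+\|z\|+\|z'\|+j)^Ct^\vartheta.$$

Use this for $j\le L=\lceil t^{-\varepsilon}\rceil$, and use (E.6) for $j\ge L$. Up to a polynomial factor in $\|z\|+\|z'\|$, the increments of $\pi_x\varphi$ and $G_\varphi$ are $O(L^{C+1}t^\vartheta+L^{1-p})$. Choose $\vartheta$ close to $1$, then $\varepsilon$ small, then $p$ large. ∎

**Lemma E.3.** *There is a matrix $\Lambda_0$ such that $\mu(x)=\mu(0)+\Lambda_0x+O(\|x\|^\vartheta)$ for every $\vartheta\in(1,2)$.*

*Proof.* Let $\|x\|,\|y\|\le t$, with $t$ small. For a function $\phi$ of the base point, write

$$\square\phi=\phi(x+y)-\phi(x)-\phi(y)+\phi(0).$$

Fix a small $\varepsilon>0$ and put $L=\lceil t^{-\varepsilon}\rceil$. Let $Z_j(\cdot)$ be the chains started at $0$, driven by common noise and viewed as functions of the base point. By (E.6), $\square\mu=\mathbb E\,\square Z_L+O(t^2)$.

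Let $E=\{\max_{j\le L}\ell_j\le L\}$. Its complement has probability $O(L^{-p})$ for every $p$. By (E.7) and Cauchy–Schwarz, the complement contributes $O(t^2)$ to $\mathbb E\,\square Z_L$.

Let $\lambda_{j+1}(x)\in\partial h(Z_{j+1}(x))$ be the multiplier, defined by

$$Z_{j+1}(x)+Q(x)\lambda_{j+1}(x)=Z_j(x)-J(x)F(x,\xi_{j+1}).$$

Then $Z_{j+1}(x)=\operatorname{prox}_h(v_j(x))$, where

$$v_j(x)=Z_{j+1}(x)+\lambda_{j+1}(x)=Z_j(x)-J(x)F(x,\xi_{j+1})+(I-Q(x))\lambda_{j+1}(x).$$

On $E$ and for $j<L$, (E.7) gives $\|\lambda_{j+1}\|\le CL$. By (E.8), the functions $Z_{j+1}$, $\lambda_{j+1}$ and $v_j$ are $CL^2$-Lipschitz. Since $Q(0)=I$, and since $Q$ and $J(\cdot)F(\cdot,\xi)$ are $C^2$, it follows that

$$\|\square v_j\|\le\|\square Z_j\|+CL^2t^2.$$

Let $\Upsilon$ be the modulus in Lemma F.2. Nonexpansiveness of $\operatorname{prox}_h$ gives, on $E$,

$$\|\square Z_{j+1}\|\le\|\square v_j\|+\Upsilon(v_j(0),CL^2t).$$

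Now $v_j(0)=Z_j(0)-J\nu_{j+1}$, and the two terms are independent. Summing over $j<L$ and applying Lemma F.2,

$$\mathbb E[\|\square Z_L\|\mathbf 1_E]\le CL(L^2t)^{2-\varepsilon}\le Ct^{2-6\varepsilon}.$$

Thus $\square\mu=O(t^\vartheta)$ for every $\vartheta\in(1,2)$.

We finish with a dyadic argument that goes back to Hyers [8]. Taking $y=x$ in the last bound shows that successive terms of $2^j(\mu(2^{-j}x)-\mu(0))$ differ by $O(2^{j(1-\vartheta)}\|x\|^\vartheta)$. The sequence therefore has a limit $\Lambda_0(x)$, which for small $x$ is within $O(\|x\|^\vartheta)$ of $\mu(x)-\mu(0)$. The bound on $\square\mu$ shows that $\Lambda_0$ is additive. It is bounded near $0$, so it is linear. ∎

## F Auxiliary lemmas

**Lemma F.1.** *Let $Y$ be moderate. For each $n$, fix a family of deterministic coefficient arrays whose cardinality is polynomial in $n$. Uniformly over this family,*

$$\sum_{k\le n}q_kY_{k+1}\prec\Big(\sum_kq_k^2\Big)^{1/2},$$

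$$\sum_{j,k\le n}q_{jk}Y_{j+1}Y_{k+1}^\top-\sum_{k\le n}q_{kk}\mathbb E_k[Y_{k+1}Y_{k+1}^\top]\prec\Big(\sum_{j,k}q_{jk}^2\Big)^{1/2}.$$

*Matrix coefficients are covered by working entrywise.*

*Proof.* Fix $\varepsilon>0$ and a large $p$. Replace $Y_{k+1}$ by $0$ on the $\mathcal F_k$-measurable event $\{\mathbb E_k\|Y_{k+1}\|^{2p}>k^{2p\varepsilon}\}$. The truncated variables are martingale differences with $L^{2p}$ norm at most $k^\varepsilon$.

For martingale differences $d_k$, the inequalities of Burkholder and Minkowski give $\|\sum_kd_k\|_{L^p}\le C_p(\sum_k\|d_k\|_{L^p}^2)^{1/2}$. Apply this once to the linear form and once to the centered diagonal. Apply it twice, with Cauchy–Schwarz, to each of the parts $j<k$ and $j>k$. After division by the Euclidean norm of the coefficients, every resulting $L^p$ norm is $O(n^{2\varepsilon})$.

If $p$ is large enough, Markov's inequality, a union bound and Borel–Cantelli give the bound $O(n^{3\varepsilon})$ almost surely, uniformly over the family.

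The truncation almost surely changes only finitely many terms. These contribute $O(\max_k|q_k|)$ to the linear form. To the quadratic form they contribute $O(\max_{j,k}|q_{jk}|)$ and finitely many linear forms along rows and columns. Those are controlled by the first bound. ∎

**Lemma F.2.** *Let $R=\operatorname{prox}_h$ and*

$$\Upsilon(v,t)=\sup_{\|a\|,\|a'\|\le t}\|R(v+a+a')-R(v+a)-R(v+a')+R(v)\|.$$

*Then $\sup_z\mathbb E\,\Upsilon(z-J\nu,t)\le C_\varepsilon t^{2-\varepsilon}$ for all $t>0$ and $\varepsilon\in(0,1)$.*

*Proof.* The map $R$ is nonexpansive and semialgebraic. Let $\phi$ be an entry of $\nabla R$, set to $0$ where $R$ is not differentiable. Then $\phi$ is semialgebraic and $|\phi|\le1$. The set $\{(v,s):\phi(v)>s\}$ is therefore described by the signs of finitely many polynomials $p_i(v,s)$.

Let $\mathcal Z_s$ be the zero set of the product of those $p_i(\cdot,s)$ that are not identically zero. Its degree is bounded uniformly in $s$. On a ball that misses $\mathcal Z_s$, all the signs are constant, so $\phi>s$ either everywhere on the ball or nowhere. Hence the oscillation of $\phi$ on the closed ball $B_{2t}(v)$ satisfies

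$$\operatorname{osc}_{B_{2t}(v)}\phi\le\int_{-1}^1\mathbf 1\{\operatorname{dist}(v,\mathcal Z_s)\le2t\}\,ds.$$

Since $JJ^\top=I$, the distance from $z-J\nu$ to $\mathcal Z_s$ equals the distance from $\nu$ to $\{y:z-Jy\in\mathcal Z_s\}$. The latter is the zero set of a nonzero polynomial of bounded degree. By diffuseness and Fubini's theorem, the expected oscillation at $v=z-J\nu$ is at most $Ct^{1-\varepsilon}$.

Finally, subtract from $R$ the linear map with entries $\phi(v)$. This leaves second differences unchanged. On $B_{2t}(v)$, the resulting map is Lipschitz with constant at most the sum of the oscillations of the entries. Thus $\Upsilon(v,t)\le2t\sum_\phi\operatorname{osc}_{B_{2t}(v)}\phi$, and taking expectations completes the proof. ∎
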